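# The Price of Feedback: Sparsest Causal Discovery in Linear Gaussian Models Takes Time $2^{\Theta(n^2)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Orderings make causal discovery in linear Gaussian acyclic models much cheaper than a search over graphs. Shahverdikondori, Mokhtarian and Kiyavash observed that, once cycles are allowed, the task becomes that of finding an orthogonal $Q$ minimizing $\|I-QW\|_0$, where $W$ is the whitening matrix. They left its algorithmic solution open. We determine the complexity of this problem. On $n$ variables it can be solved in time $2^{O(n^2)}$, and under the randomized exponential time hypothesis it requires time $2^{\Omega(n^2)}$, even for covariance matrices close to the identity. The acyclic problem takes time $2^n$ up to polynomial factors, so feedback squares the exponent. We also describe the range in between. For graphs of feedback width (directed pathwidth) $f\ge16$, a permutation-based search runs in time $2^{O(nf\log n)}$. Time $2^{\Omega(nf)}$ is necessary even when the right permutation is given.

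## 1 Introduction

Score-based causal discovery looks for the simplest graph that explains the data. There are $2^{\Theta(n^2)}$ directed acyclic graphs (DAGs) on $n$ variables, but they need not be examined one by one. Each permutation $\pi$ determines a minimal DAG $\mathcal G^\pi$, and it is enough to find the permutation whose DAG is sparsest [RU18]. For linear Gaussian acyclic models, the QWO method of [SMK24] computes $\mathcal G^\pi$ in $O(n^3)$ operations by orthogonalizing the columns of the whitening matrix $W$.

Many systems in biology and economics contain feedback. The authors of [SMK24] point out that their parametrization also covers linear Gaussian models (LiGMs) with cycles, where causal discovery becomes

$$\min_{Q:\ QQ^T\text{ diagonal and invertible}}\ \|I-QW\|_0. \tag{1}$$

They ask for efficient algorithms for (1), as a way to carry permutation-based discovery beyond DAGs.

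An NP-hardness proof would not settle this question, since the acyclic problem is NP-hard as well. What permutations provide is an exponent that is nearly linear in $n$ rather than quadratic. The question is whether anything plays this role for cyclic graphs. We show that, in the worst case, nothing does.

**Table 1:** Time to find a sparsest model, up to factors polynomial in the input length. Lower bounds use Assumption 1.

| Graphs | Upper bound | Lower bound |
|---|---|---|
| Acyclic ($f=0$) | $2^n$ [KS04, SM06] | NP-hard [Yan81] |
| Feedback width $f\ge16$ | $2^{O(nf\log n)}$ | $2^{\Omega(nf)}$ |
| Unrestricted | $2^{O(n^2)}$ | $2^{\Omega(n^2)}$ |

Our contributions are the following.

1. **A tight bound.** Problem (1) has complexity $2^{\Theta(n^2)}$. No search space of size $2^{o(n^2)}$ can replace the permutations, even if generating and evaluating each candidate may take time $2^{o(n^2)}$.
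2. **Permutation search with limited feedback.** Every model of feedback width $f$ arises from an output of QWO through at most $nf$ plane rotations. This gives an exact algorithm that reduces to the sparsest permutation search when $f=0$.
3. **Near-optimality across widths.** For $f\ge16$, the exponent of this algorithm is optimal up to a factor $O(\log n)$. Knowing the permutation does not help.

The upper bounds combine standard tools. The main result is the lower bound. It encodes $\Theta(n^2)$ Boolean choices in an $n\times n$ covariance matrix, and it must control every orthogonal $Q$.

## 2 Notations

We write $[n]=\{1,\dots,n\}$, $e_j$ for a unit vector, and $u\otimes v=uv^T$. The set of non-zero positions of a matrix $A$ is $\operatorname{supp}A$, and $\|A\|_0$ is its size. Row $r$ of $A$ *contains* $j$ if $A_{rj}\ne0$.

A LiGM for $\mathbf X$ is a representation $\mathbf X=B\mathbf X+\mathbf N$, where $I-B$ is invertible and $\mathbf N$ has independent Gaussian coordinates of positive variance. Its graph $G(B)$ has an edge $j\to i$ when $B_{ij}\neq0$. We put $\Theta=\operatorname{Cov}(\mathbf X)^{-1}$, so that $W=\Theta^{1/2}$.

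The input to our algorithms is a rational covariance matrix, or equivalently a rational $\Theta$. The notation $O^*$ hides factors polynomial in the bit length of the input.

**Definition 2.1 (Factor).** A *factor* of $\Theta$ is a real $n\times n$ matrix $A$ with $A^TA=\Theta$.

**Definition 2.2 (Feedback width).** A directed graph has *width at most $f$ under $\pi$* if, for every prefix of $\pi$, at most $f$ vertices outside the prefix have a child in it. Its *feedback width* is the least such $f$ over all $\pi$.

This is the directed vertex separation number, which equals the directed pathwidth [YC08]. DAGs are the graphs of width $0$. The width is at most $f$ if some $f$ vertices meet every cycle, or if every strongly connected component has at most $f+1$ vertices.

## 3 Sparsest Causal Discovery in LiGMs

The coefficient matrices of the LiGMs for $\mathbf X$ are exactly the matrices $I-QW$ appearing in (1) [SMK24]. It is convenient to remove $W$ from the problem.

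**Lemma 3.1.** *The optimal value of (1) is $\min_A\|A\|_0-n$, where $A$ ranges over the factors of $\Theta$. Every $I-B$ is a factor up to row scaling. Conversely, permuting and scaling the rows of a factor $A$ gives a LiGM with $\|A\|_0-n$ edges.*

Proofs are deferred to Appendix B. Our lower bounds rest on the randomized exponential time hypothesis.

**Assumption 1.** For some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O^*(2^{c_0v})$.

In SUBSET SUM, we are given nonnegative integers $s_1,\dots,s_M,t$ and seek $J\subseteq[M]$ with $\sum_{e\in J}s_e=t$. The textbook reduction from 3-SAT uses two items per variable and two per clause. By the sparsification lemma [IPZ01], Assumption 1 therefore gives a $c>0$ such that SUBSET SUM has no bounded-error algorithm with running time $O^*(2^{cM})$.

Several methods exist for learning cyclic graphs. Richardson [Ric96] recovers the Markov equivalence class from independence tests. That class is coarser than what the covariance matrix determines. Ghassami et al. [GYKZ20] relate factors by Givens rotations and apply local search to an $\ell_0$-penalized likelihood, whose population version is (1). Later work includes greedy search over graphs without 2-cycles [ADD+20], imsets as a smaller search space [JS25], and differentiable optimization [KNSK26]. None of these comes with a running-time guarantee for solving (1).

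Hardness is known for DAGs [Yan81, CHM04], but it does not transfer directly. Cycles enlarge the feasible set and can remove the fill-in on which such reductions rely. Sparse matrix factorization is NP-hard when the support is prescribed [LRG23], whereas in (1) the support is free. We know of no earlier lower bound for (1). Tight bounds of the form $2^{\Omega(n^2)}$ are known for a few combinatorial problems, such as list edge coloring [KS18].

## 4 The Price of Feedback

We first state the two bounds, and then describe the algorithm and the reduction.

**Theorem 4.1 (Upper bounds).** *Problem (1) can be solved in time $O^*(2^{O(n^2)})$. Given $0\le f<n$, Algorithm 1 runs in time $O^*(2^{O((f+1)n\log n)})$. It returns a LiGM for $\mathbf X$ with no more edges than any LiGM for $\mathbf X$ of feedback width at most $f$.*

**Theorem 4.2 (Lower bounds).** *Under Assumption 1, there is a $\delta>0$ such that no bounded-error randomized algorithm does either of the following.*

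1. *Given $\Theta$ and $K$, decide in time $O^*(2^{\delta n^2})$ whether the value of (1) is at most $K$.*
2. *Given $\Theta,K,f,\pi$, and the promise that some LiGM for $\mathbf X$ has at most $K$ edges and width at most $f$ under $\pi$, find in time $O^*(2^{\delta nf})$ the graph of a LiGM for $\mathbf X$ with at most $K$ edges. The output may have any width.*

*Part 2 holds for each fixed $f\ge16$, and for $f=\Theta(n^\gamma)$ for each fixed rational $\gamma\in(0,1]$. Both parts hold for inputs with $\|\Theta-I\|_2\le3n^{-2}$. The promised model may be required to have edge weights of absolute value at most $n^{-2}$.*

Thus the difficulty comes neither from ill-conditioning nor from unstable feedback loops.

### 4.1 Permutation Search with Rotations

Let $B_\pi$ be the coefficient matrix that QWO computes for $\pi$. Let $A_\pi$ be the factor whose $i$-th row is row $\pi(i)$ of $I-B_\pi$, divided by the standard deviation of its noise. Then $(A_\pi)_{i,\pi(j)}=0$ for $j>i$.

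List the coordinate planes $(i,i+1)$ for $j=n,n-1,\dots,2$ and, within each $j$, for $i=\max(1,j-f),\dots,j-1$. Let $R_f(\phi)$ be the product, from left to right, of rotations in these planes. The vector $\phi$ of angles has at most $nf$ entries.

**Lemma 4.3.** *If a LiGM for $\mathbf X$ has feedback width at most $f$, then $I-B$ equals $R_f(\phi)DA_\pi$ up to permuting and scaling rows, for some $\pi$, some $\phi$, and some diagonal sign matrix $D$.*

> **Algorithm 1** Permutation search with feedback width $f$
>
> 1. **for** each permutation $\pi$ **do**
> 2. &emsp;Compute $A_\pi$.
> 3. &emsp;List all supports of $R_f(\phi)DA_\pi$ as $\phi$ and $D$ vary, with a witness for each (Fact A.1).
> 4. **return** the LiGM given by the sparsest factor found (Lemma 3.1).

### 4.2 The Reduction

Fix integers $h,m\ge1$ and a SUBSET SUM instance with $hm^2$ items. Rescale it so that $t$ and all $s_e$ lie in $[0,1]$.

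**Cells.** Let $I_1,\dots,I_{2h}$ be disjoint index sets of size $m$. A *cell* of block $i$ is a pair $(k,l)\in I_i\times I_i$. Give each item a *first cell* in blocks $1,\dots,h$ and a *second cell* in blocks $h+1,\dots,2h$, using every cell once.

**Variables.** For all indices $k,l$, create copies of the following types.

| Type | $\alpha_k$ | $\beta_l$ | $\hat\alpha_k$ | $\hat\beta_l$ | $a$ | $b$ |
|---|---|---|---|---|---|---|
| Side | left | right | right | left | left | right |
| Copies | 2 | 2 | 4 | 4 | 1 | 1 |

We call $\alpha_k,\beta_l$ the *main types* and $\hat\alpha_k,\hat\beta_l$ the *tags*. Let $L_i$ and $R_i$ be the left and right variables with index in $I_i$.

Block $i$ also has a set $Z_i$ of $2m+1$ auxiliary variables, which belong to neither side. They are $y_k$ for $k\in I_i$, $z_l$ for $l\in I_i$, and $o_i$. Put $V_i=L_i\cup R_i\cup Z_i$, $Z_{\le i}=Z_1\cup\dots\cup Z_i$, and $Z=Z_{\le 2h}$. In total,

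$$n=2h(14m+1)+2.$$

**Pairs.** A *cross pair* consists of a left and a right variable. The set $\mathcal F$ of *free pairs* consists of

- all diagonal pairs $\{j,j\}$;
- all pairs inside some $L_i\cup\{a\}$ or inside some $R_i\cup\{b\}$;
- all pairs with one variable in $Z_{\le i}$ and the other in $V_i\cup\{a,b\}$, for some $i$.

**The matrix.** The construction has a vector $\tau$ of parameters. It contains one $c_e$ per item, one $g_k$ per index, one $d_j$ per copy $j$ of a type $\beta_l$, and one $\theta_{jj'}$ per free pair.

Let $C_{kl}$ be $s_e+c_e$ on the first cell of item $e$, $-c_e$ on its second cell, and $0$ if $(k,l)$ is not a cell. Define $E$ on cross pairs by the following table, in which $j$ is the copy of $\beta_{l'}$ concerned.

| $E$ | $\hat\alpha_{k'}$ | $\beta_{l'}$ | $b$ |
|---|---|---|---|
| $\alpha_k$ | $\mathbb 1[k=k']$ | $C_{kl'}$ | $g_k$ |
| $\hat\beta_l$ | $0$ | $\mathbb 1[l=l']$ | $1$ |
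| $a$ | $1$ | $d_j$ | $\sum_kg_k-t$ |

With $\varepsilon=n^{-3}$, define the symmetric matrix

$$\Theta(\tau)_{jj'}=\begin{cases}\mathbb 1[j=j']+\varepsilon\theta_{jj'}&\text{on free pairs,}\\ \varepsilon^2E_{jj'}&\text{on cross pairs,}\\ 0&\text{otherwise.}\end{cases}$$

The edge budget is

$$K=|\mathcal F|-n+2h(2m^2+15m).$$

If all parameters lie in $[2,3]$, every entry of $\Theta(\tau)-I$ has absolute value at most $3\varepsilon$. Hence $\|\Theta(\tau)-I\|_2\le3n^{-2}$, and $\Theta(\tau)$ is positive definite.

The intended solution works as follows. The entry $C_{kl}$ can be produced by the equation of $y_k$ or by that of $z_l$, at the same cost. This is one Boolean choice per cell. Each choice disturbs many free pairs, and the remaining edges repair them at a cost that does not depend on the choices. The budget leaves no edge for repairing the pair $(a,b)$. That entry is correct when the cells assigned to the $z_l$ sum to $t$.

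**Lemma 4.4 (Completeness).** *Suppose that the instance has a solution and that all parameters lie in $[2,3]$. Then $\Theta(\tau)$ is the precision matrix of a LiGM with at most $K$ edges and weights of absolute value at most $n^{-2}$. Its graph has width at most $14m+2$ under the order $V_1,\dots,V_{2h},a,b$.*

The proof perturbs the identity matrix, a device used in [ADD+20] to compute model dimensions.

### 4.3 Controlling All Sparse Factors

For the converse we use the classical principle that an algebraically independent constant cannot be produced for free [BCS97, Chapter 5]. The numbers in a hard instance are far from independent. This is why each item occupies two cells: every block is generic when viewed alone, and the items are visible only jointly. The copies then penalize every unintended way of producing a block.

**Definition 4.5 ($J(A)$).** Fix one copy of each type. For a matrix $A$, let $J(A)$ be the set of items whose first cell $(k,l)$ has the property that no row of $A$ contains the fixed copies of all three of $\alpha_k,\hat\alpha_k,\beta_l$.

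The set $J(A)$ depends only on $\operatorname{supp}A$.

**Lemma 4.6 (Soundness).** *Let the coordinates of $\tau$ be complex numbers that are algebraically independent over $\mathbb Q$. If $A\in\mathbb C^{n\times n}$ satisfies $A^TA=\Theta(\tau)$ and $\|A\|_0\le K+n$, then $\|A\|_0=K+n$ and $J(A)$ solves the instance.*

Random rational numbers can stand in for the independent ones.

**Lemma 4.7.** *Draw the parameters independently and uniformly from $\{2+i\,2^{-3n^2}:0\le i<2^{3n^2}\}$. With probability at least $1-2^{-n^2}$, the conclusion of Lemma 4.6 holds for every factor of $\Theta(\tau)$ with at most $K+n$ non-zero entries.*

Lemmas 4.4 and 4.7 give a randomized polynomial-time reduction with $n=O(hm)$ and width $O(m)$. In particular, without any assumption, (1) is NP-hard under randomized reductions.

## 5 Conclusion, Limitations, and Future Work

We determined the worst-case complexity of the optimization problem posed in [SMK24]. Permutation-based search extends to cyclic graphs with an exponent of about $n$ times the feedback width. Under Assumption 1 this is essentially optimal. With unrestricted feedback, exhaustive search over graphs is optimal up to the constant in the exponent.

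The lower bound concerns exact optimization with an exact covariance matrix. The hard instances have entries with polynomially many bits, and their edge weights satisfy algebraic relations. Our results therefore do not rule out faster approximation algorithms, or faster algorithms for generic weights. They make no finite-sample claim. Algorithm 1 is a complexity bound rather than a practical method, and we report no experiments.

The main open question is whether the quadratic exponent persists for constant-factor approximation at inverse-polynomial precision. The logarithmic gap in Table 1 and the widths $1\le f\le15$ also remain open.

# Appendix

Appendix A states the known results that we use. Appendix B proves the claims of the main text.

## A Existing Tools

**Fact A.1** [BPR06, Chapter 13]. Given $q$ rational polynomials of degree at most $d\ge2$ in $v$ real variables, one can list all realizable sign vectors, with a real algebraic witness for each, in time $O^*((qd)^{O(v)})$.

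**Fact A.2** [Lan02, Chapter VIII, §5]. In characteristic zero, every derivation of a field extends to any finitely generated extension field.

**Fact A.3** [Hei83]. Define the degree of a complex algebraic set as the sum of the degrees of its irreducible components. The common zeros of $q$ polynomials of degree at most $2$ have degree at most $2^q$. Passing to the closure of a linear projection does not increase the degree. A proper algebraic subset of degree $d$ lies in the zero set of a non-zero polynomial of degree at most $d$.

**Fact A.4** [Sch80]. A non-zero polynomial of degree $d$ vanishes at a uniformly random point of $S^v$ with probability at most $d/|S|$.

## B Formal Proofs

### Proof of Lemma 3.1

Let $QQ^T=D$ be diagonal and invertible, and put $A=D^{-1/2}QW$. Then $A^TA=W^2=\Theta$. Counting off-diagonal entries gives $\|I-QW\|_0\ge\|A\|_0-n$.

Conversely, a factor $A$ is invertible, so we can permute its rows to make its diagonal entries non-zero. Put $Q=\operatorname{diag}(A)^{-1}AW^{-1}$. Since $A\Theta^{-1}A^T=I$, we have $QQ^T=\operatorname{diag}(A)^{-2}$. Moreover, $\|I-QW\|_0=\|A\|_0-n$. ∎

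### Proof of Lemma 4.3

Scale $I-B$ to a factor $A$, and list its rows in an order witnessing width at most $f$. The first $i$ rows together contain at most $i+f$ variables. Let $\pi$ list the variables by first appearance, and arrange the columns in this order. Then $A_{ij}=0$ for $j>i+f$.

We now apply the usual Givens reduction of a banded matrix [GL13]. For $j=n,\dots,2$ and $i=\max(1,j-f),\dots,j-1$, rotate rows $i$ and $i+1$ to annihilate entry $(i,j)$. Both rows already vanish in columns beyond $j$. Rows with index below $j-f$ are untouched, so the band zeros in earlier columns survive.

The result is a lower triangular factor $A'$. The matrix $A'A_\pi^{-1}$ is orthogonal and triangular, so it is a diagonal sign matrix $D$. Undoing the rotations gives $A=R_f(\phi)DA_\pi$. ∎

### Proof of Theorem 4.1

For each of the $2^{n^2}$ sets of positions, restrict $A$ to that set and apply Fact A.1 to the single quartic $\|A^TA-\Theta\|_F^2$. Each call takes time $O^*(2^{O(n^2)})$. By Lemma 3.1, the smallest feasible set solves (1).

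Algorithm 1 is correct by Lemma 4.3, because every $R_f(\phi)DA_\pi$ is a factor. For its running time, note that $B_\pi$ and the noise variances are rational and are computable by regression in polynomial time. Introduce a variable for the sine and the cosine of each angle. Introduce also one variable for each signed inverse noise standard deviation.

These $O((f+1)n)$ variables satisfy $O(n^2)$ quadratic constraints. The entries of $R_f(\phi)DA_\pi$ are polynomials in them of degree $O(n^2)$. Fact A.1 lists all supports in time $O^*(n^{O((f+1)n)})$, which also covers expanding the polynomials. The factor $n!$ is absorbed in this bound. ∎

### Proof of Lemma 4.4

**Factoring the cross pairs.** Set $x_{kl}=1$ on both cells of each item in the solution, and $x_{kl}=0$ elsewhere. Then $\sum x_{kl}C_{kl}=t$.

For each $r\in Z_i$, define a vector $u_r$ on the left variables and a vector $v_r$ on the right variables as follows. Indices range over $I_i$, an entry listed for a type applies to all its copies, and unlisted entries are zero.

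| $r$ | $u_r$ | $v_r$ |
|---|---|---|
| $y_k$ | $1$ on $\alpha_k$ and on $a$ | $1$ on $\hat\alpha_k$; $(1-x_{kl})C_{kl}$ on $\beta_l$; $g_k-\sum_lx_{kl}C_{kl}$ on $b$ |
| $z_l$ | $1$ on $\hat\beta_l$; $x_{kl}C_{kl}$ on $\alpha_k$ | $1$ on $\beta_l$ and on $b$ |
| $o_i$ | $1$ on $a$ | $d_j-\sum_k(1-x_{kl})C_{kl}$ on copy $j$ of $\beta_l$ |

Comparing entries with the table for $E$ gives $\sum_{r\in Z}u_r\otimes v_r=E$. The identity $\sum x_{kl}C_{kl}=t$ is used only at $(a,b)$.

Each cell accounts for at most two non-zero entries of these vectors. Apart from these, $y_k$ has at most $8$, $z_l$ has at most $7$, and $o_i$ has at most $2m+1$. This gives at most $2m^2+17m+1$ non-zero entries per block.

**Repairing the free pairs.** For each $r\in Z$, choose a left variable $j(r)$ with $u_r(j(r))=1$. The pair $\{r,j(r)\}$ is free. Let $\prec$ order the variables as $Z_1,\dots,Z_{2h},a,b$, followed by the rest.

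For $\xi\in[1,4]^{\mathcal F}$, define a matrix $\Delta(\xi)$, starting from zero, in two steps.

1. For $r\in Z$, put $\lambda_r=\xi_{r,j(r)}$. Set row $r$ to $\lambda_ru_r$ on the left variables and to $\lambda_r^{-1}v_r$ on the right variables.
2. For each free pair with $j'\prec j$, set $\Delta_{jj'}=\xi_{jj'}-\Delta_{j'j}$. Set $\Delta_{jj}=\xi_{jj}/2$.

Then $\Delta+\Delta^T$ equals $\xi$ on free pairs, and $\Delta_{j(r),r}=0$ for each $r\in Z$. All entries of $\Delta$ have absolute value at most $20m\le n$. Hence all entries of $\varepsilon\Delta^T\Delta$ lie in $[-1,1]$, and the continuous map

$$\xi\mapsto\theta-\varepsilon\big(\Delta(\xi)^T\Delta(\xi)\big)\big|_{\mathcal F}$$

sends $[1,4]^{\mathcal F}$ into itself. By Brouwer's theorem it has a fixed point. At this point, put $A=I+\varepsilon\Delta$. Then $A^TA$ agrees with $\Theta(\tau)$ on all free pairs.

**The other pairs.** The supports of the rows of $A$ are confined as follows.

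| Row in | Support contained in |
|---|---|
| $L_i$ | $L_i\cup\{a\}\cup Z_{\le i}$ |
| $R_i$ | $R_i\cup\{b\}\cup Z_{\le i}$ |
| $\{a\}$ | $\{a\}\cup Z$ |
| $\{b\}$ | $\{b\}\cup Z$ |
| $Z_i$ | $V_i\cup\{a,b\}\cup Z_{\le i}$ |

Two variables in a common row therefore form a free pair, unless the row belongs to $Z$ and they form a cross pair. On cross pairs, $A^TA$ equals $\varepsilon^2\sum_ru_r\otimes v_r=\varepsilon^2E$. On the remaining pairs it vanishes. Thus $A$ is a factor, and

$$\|A\|_0\le|\mathcal F|-2h(2m+1)+2h(2m^2+17m+1)=K+n.$$

The diagonal entries of $A$ exceed $1$. So $B=I-\operatorname{diag}(A)^{-1}A$ has at most $K$ non-zero entries, each of absolute value at most $\varepsilon n=n^{-2}$. Parents of variables in $V_i$ lie in $V_1\cup\dots\cup V_i\cup\{a,b\}$. The width is therefore at most $|V_i|+1=14m+2$. ∎

### Proof of Lemma 4.6

All spans and dimensions are over $\mathbb C$. Call a cross pair *pinned* unless it joins $a$ to a copy of some $\beta_l$. Put $\Phi_0=2h(2m^2+13m)$.

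**Step 1: Linearization.** The space

$$\mathcal T=\{A^TH+H^TA:\ \operatorname{supp}H\subseteq\operatorname{supp}A\}$$

has dimension at most $\|A\|_0$. Let $\partial$ be the derivation of $\mathbb Q(\tau)$ given by differentiating in one parameter. By Fact A.2, it extends to the field generated by $\tau$ and the entries of $A$. Since $\partial0=0$, we have $\operatorname{supp}\partial A\subseteq\operatorname{supp}A$. Differentiating $A^TA=\Theta(\tau)$ gives $\partial\Theta\in\mathcal T$.

The derivatives in the parameters $\theta$ and $d$ are $|\mathcal F|+4hm$ linearly independent matrices that vanish on pinned pairs. Hence the restriction $\widehat T$ of $\mathcal T$ to pinned pairs satisfies

$$\dim\widehat T\le\|A\|_0-|\mathcal F|-4hm\le\Phi_0. \tag{2}$$

**Step 2: Choosing copies.** A *transversal* is a choice of one copy of each type. Given a transversal, we identify each type with its chosen copy. For each row $r$ of $A/\varepsilon$, let $u_r$ and $v_r$ now denote its restrictions to the chosen left and right variables. From now on, all matrices are restricted to pinned pairs. On the chosen variables, $E=\sum_ru_r\otimes v_r$.

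For chosen left and right variables $j$, respectively, put

$$T_j=\operatorname{span}\{e_j\otimes v_r:A_{rj}\ne0\},\qquad T_j=\operatorname{span}\{u_r\otimes e_j:A_{rj}\ne0\}.$$

Let $\rho_j=\dim T_j$ and $T=\sum_jT_j$. Then $T$ is the restriction of $\widehat T$ to the chosen variables. Write $[j,j']$ for the unit matrix $e_j\otimes e_{j'}$. We will use three properties.

- **(P1)** If $(k,l)$ and $(k',l')$ are the two cells of an item $e$, then $[\alpha_k,\beta_l]-[\alpha_{k'},\beta_{l'}]\in T$. This is the derivative in $c_e$.
- **(P2)** For each $k$, $[\alpha_k,b]+[a,b]\in T$. This is the derivative in $g_k$.
- **(P3)** $T_j$ contains the row or column of $E$ indexed by $j$, padded with zeros. This follows from $E=\sum_ru_r\otimes v_r$.

The same formulas define $T_j$ and $\rho_j$ for an unchosen copy $j$. Restrict $\widehat T$ to pairs with at least one chosen variable. The resulting space maps onto $T$. The kernel of this map contains $T_j$ for every unchosen $j$, and these spaces have disjoint supports. Therefore

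$$\dim\widehat T\ge\dim T+\sum_{j\text{ unchosen}}\rho_j.$$

The number $\rho_j$ depends only on $j$ and on the copies chosen on the opposite side. Choose the transversal uniformly at random. For a type with $q$ copies, the expected sum of $\rho_j$ over its unchosen copies is then $q-1$ times the expected value at its chosen copy. Thus

$$\mathbb E\,\Phi\le\dim\widehat T,\qquad\text{where}\quad\Phi=\dim T+\sum_{j\text{ main}}\rho_j+3\sum_{j\text{ tag}}\rho_j, \tag{3}$$

and the sums run over chosen copies. We next bound $\Phi$ from below for an arbitrary transversal.

**Step 3: The blocks.** Use a superscript $i$ for restriction to the $2m$ left and $2m$ right types of block $i$. With rows ordered as $(\alpha,\hat\beta)$ and columns as $(\hat\alpha,\beta)$,

$$E^i=\begin{pmatrix}I&C^i\\0&I\end{pmatrix}.$$

The two cells of an item lie in different blocks. So, by (P1), $T^i$ contains the unit matrices of all $m^2$ cells of the block. By (P3) for the tags, it contains each $[\alpha_k,\hat\alpha_k]$ and $[\hat\beta_l,\beta_l]$. Hence

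$$\dim T^i\ge m^2+2m. \tag{4}$$

Let $\nu_i=\dim\operatorname{span}_r\{u_r^i\otimes v_r^i\}$. The matrix $E^i$ has rank $2m$ and is a linear combination of $\nu_i$ matrices of rank one. Thus $\nu_i\ge2m$.

Let $T^i_L$ and $T^i_R$ be the sums of $T_j^i$ over the left and the right types of the block. Their sum is $T^i$. Their intersection contains every $u_r^i\otimes v_r^i$. Consequently,

$$\sum_{j\text{ in block }i}\rho_j\ \ge\ \dim T_L^i+\dim T_R^i\ \ge\ m^2+2m+\nu_i. \tag{5}$$

**Step 4: The tags.** By (P3), every tag has $\rho_j\ge1$. Call a tag *clean* if $\rho_j=1$, and put $\sigma=\sum_{j\text{ tag}}(\rho_j-1)$. At least $4hm-\sigma$ tags are clean. Every cross pair involving a tag is pinned, so (P3) gives the following.

- If $\hat\alpha_k$ is clean, every row $r$ containing it has $u_r\in\mathbb C(e_{\alpha_k}+e_a)$. Some such row has $u_r\ne0$. Call it $r_k$.
- If $\hat\beta_l$ is clean, every row $r$ containing it has $v_r\in\mathbb C(e_{\beta_l}+e_b)$. Some such row has $v_r\ne0$. Call it $r'_l$.

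In particular, $r_k$ contains no other clean tag $\hat\alpha_{k'}$, and $r'_l$ contains no other clean tag $\hat\beta_{l'}$. For the clean tags, consider the matrices

$$e_a\otimes v_{r_k}\in T_a,\qquad u_{r'_l}\otimes e_b\in T_b.$$

Their restrictions to the positions of the forms $(a,\hat\alpha)$ and $(\hat\beta,b)$ are linearly independent.

Let $T'$ be the image of $T$ after deleting position $(a,b)$. By (P2), $T'$ contains the $2hm$ matrices $[\alpha_k,b]$. Together with the matrices above, these give at least $6hm-\sigma$ linearly independent elements of $T'$ that vanish on every block.

The restriction of $T'$ to the union of the blocks is $\bigoplus_iT^i$, because each $T_j$ is non-zero on at most one block. By (4),

$$\dim T'\ge2h(m^2+5m)-\sigma. \tag{6}$$

**Step 5: Equality.** In $\Phi$, apply (5) to the main types together with one of the three sums over tags. The other two sums contribute $2(4hm+\sigma)$. With (6), we obtain

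$$\Phi\ \ge\ \Phi_0+(\dim T-\dim T')+\sigma+\sum_i(\nu_i-2m).$$

The three terms after $\Phi_0$ are nonnegative. By (2) and (3), $\mathbb E\,\Phi\le\Phi_0$. So equality holds throughout (2), which gives $\|A\|_0=K+n$. Moreover, for every transversal,

$$[a,b]\notin T,\qquad\text{all tags are clean},\qquad\nu_i=2m\ \text{ for all }i.$$

**Step 6: Reading off a solution.** Take the transversal of Definition 4.5. Choose a linear functional $\Psi$ that vanishes on $T$ and has $\Psi[a,b]=1$. By (P2), $\Psi[\alpha_k,b]=-1$. For each cell, put $x_{kl}=\Psi[\alpha_k,\beta_l]$. We claim that

$$x_{kl}=\begin{cases}0&\text{if some row contains }\alpha_k,\hat\alpha_k\text{ and }\beta_l,\\1&\text{otherwise.}\end{cases} \tag{7}$$

Suppose that row $r$ contains all three. Then $u_r$ is a non-zero multiple of $e_{\alpha_k}+e_a$. The pair $(a,\beta_l)$ is not pinned, so $u_r\otimes e_{\beta_l}\in T$ is a non-zero multiple of $[\alpha_k,\beta_l]$. Hence $x_{kl}=0$.

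Suppose instead that no row contains all three, and let $i$ be the block of the cell. Consider the $2m$ matrices $u_r^i\otimes v_r^i$ with $r=r_{k'}$ or $r=r'_{l'}$, where $k',l'\in I_i$. Each is non-zero at exactly one of the $2m$ positions $(\alpha_{k'},\hat\alpha_{k'})$ and $(\hat\beta_{l'},\beta_{l'})$, namely its own. They are therefore linearly independent. Since $\nu_i=2m$, the matrix $E^i$ lies in their span.

Among these matrices, only those of $r_k$ and $r'_l$ can be non-zero at $(\alpha_k,\beta_l)$. Row $r_k$ contains $\alpha_k$ and $\hat\alpha_k$, so by assumption it does not contain $\beta_l$. As $C_{kl}\ne0$, row $r'_l$ must contain $\alpha_k$. Then $e_{\alpha_k}\otimes v_{r'_l}\in T$, which means that $[\alpha_k,\beta_l]+[\alpha_k,b]\in T$. This gives $x_{kl}=1$ and proves (7).

By (P1), the two cells of an item have the same value of $x$. The parameters $c_e$ therefore cancel, and

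$$\sum_{\text{cells}}C_{kl}x_{kl}=\sum_{e\in J(A)}s_e.$$

Finally, add row $a$ and all rows $\alpha_k$ of $E$, and subtract all columns $\hat\alpha_k$. By (P3), the result lies in $T$. It equals

$$\Big(\sum_kg_k-t\Big)[a,b]+\sum_kg_k[\alpha_k,b]+\sum_{\text{cells}}C_{kl}[\alpha_k,\beta_l].$$

Applying $\Psi$ gives $\sum_{e\in J(A)}s_e=t$. ∎

### Proof of Lemma 4.7

Call a set $S$ of at most $K+n$ positions *bad* if $|S|<K+n$, or if the set $J$ determined by $S$ does not solve the instance. For a bad $S$, consider the complex algebraic set

$$\{(A,\tau):\ \operatorname{supp}A\subseteq S,\ A^TA=\Theta(\tau)\}.$$

The matrix $\Theta(\tau)$ is affine in $\tau$, so this set is cut out by at most $n^2$ quadrics. By Fact A.3, its degree is at most $2^{n^2}$.

Take an irreducible component containing a point with $\operatorname{supp}A=S$. Such points form a dense open subset of the component. Suppose that the component had a dense projection to the parameter space. Then the projection of this open subset would be dense and constructible, so it would contain a non-empty Zariski open set. It would thus contain a point with algebraically independent coordinates, contradicting Lemma 4.6.

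Each such component therefore projects into a proper algebraic subset. There are at most $2^{n^2}$ bad sets. By Fact A.3, all $\tau$ for which $\Theta(\tau)$ has a factor with bad support lie in the zero set of one non-zero polynomial of degree at most $2^{2n^2}$. Fact A.4 bounds the probability of this event by $2^{-n^2}$. ∎

### Proof of Theorem 4.2

Take a SUBSET SUM instance with $M$ items and an integer $1\le m\le\lceil\sqrt M\rceil$. Put $h=\lceil M/m^2\rceil$ and pad the instance with zeros. Then $hm^2\le5M$ and $n\le32hm$. Construct $\Theta(\tau)$ with random parameters as in Lemma 4.7. This takes polynomial time.

For part 1, take $m=\lceil\sqrt M\rceil$. Then $h=1$ and $n^2\le4096M$. If the instance has a solution, the value of (1) is at most $K$ by Lemma 4.4. Otherwise, by Lemmas 3.1 and 4.7, it exceeds $K$ with probability at least $1-2^{-n^2}$. An algorithm as in part 1 would therefore solve SUBSET SUM in time $O^*(2^{4096\delta M})$.

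For part 2, choose $m$ and $f$ with $14m+2\le f\le29m$, so that $nf\le5000M$.

- For a fixed $f\ge16$ and large $M$, take $m=\lfloor(f-2)/14\rfloor$.
- For $f=\Theta(n^\gamma)$, take $m=\Theta(M^{\gamma/(1+\gamma)})$ and $f=14m+2$.

Run the supposed algorithm for its allotted time, with the order $V_1,\dots,V_{2h},a,b$ as $\pi$. If it returns a graph $G(B)$, compute $J$ from the support of $B$ together with the diagonal, and check whether $J$ is a solution.

If the instance has a solution, the promise holds by Lemma 4.4. Except with probability $2^{-n^2}$, Lemma 4.7 shows that any correct output then yields a solution. If the instance has none, the check always fails. So SUBSET SUM is solved in time $O^*(2^{5000\delta M})$.

With $\delta=c/5000$, both algorithms contradict Assumption 1. The additional restrictions on $\Theta$ and on the edge weights hold by the construction and Lemma 4.4. ∎
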